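# Safe Learning of Polynomial Preconditions: The Exponents Must Lie on an Ellipsoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe learners of numeric action models handle polynomial preconditions by treating each monomial as a new state variable and taking the convex hull of the observed states. This is safe for every choice of monomials, but the resulting model may never allow an action in an unobserved state. We determine which choices generalize. A set of monomials in $n$ positive variables is safely learnable from smoothly distributed trajectories if and only if its exponent vectors lie on an ellipsoid. If they do, $O(M^{n-1}/\epsilon^n)$ trajectories give error $\epsilon$, where $M$ bounds the density. The exponents in this bound do not depend on the number or degree of the monomials, and the bound is tight already for pairwise products. If they do not, then for every sample size there is a unit cube on which every safe learner fails on almost all uniformly drawn states. For well-behaved densities, we show that monomials on an ellipsoid are learned at the same rate as linear preconditions.

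## 1 Introduction

A planner that relies on a learned action model can produce plans that fail when executed. Safe action model learning (Stern and Juba, 2017; Juba et al., 2021) prevents this by allowing an action only where the observations prove it applicable. In numeric domains, N-SAM (Mordoch et al., 2023a) and its refinement N-SAM\* (Mordoch et al., 2023b) take the convex hull of the states in which an action was observed. Polynomial preconditions are handled by adding one variable per monomial. Mordoch et al. consider two ways to choose the monomials: all of them up to a given degree, or a supplied list of relevant ones. They introduce the second to keep the hull computation feasible.

The choice also decides whether anything is learned. If all monomials of degree at most two are present, then "keep a small distance from $x$" is a possible precondition for every unobserved state $x$. A safe learner can then only memorize. Which sets of monomials allow it to generalize?

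We show that these are exactly the sets whose exponent vectors lie on the surface of an ellipsoid. For example, the multilinear monomials qualify, since the vertices of a cube lie on a sphere. The set $\{1,x,y,x^2y,xy^2\}$ also qualifies, whereas $\{1,x,y,x^4y,xy^4\}$ does not.

For the sets that qualify, we prove that the error of N-SAM\* after $m$ trajectories is $O(M^{1-1/n}m^{-1/n})$. The states within a trajectory may be dependent, and the true precondition may have any number of inequalities. We prove a matching lower bound for all safe learners when the variables and their pairwise products are present. Finally, for densities bounded above and below on a region with smooth boundary, we improve the rate to $O(m^{-2/(n+1)})$, the classical rate for ordinary convex hulls.

## 2 Preliminaries

We fix one action and identify a state with the vector $x\in\mathbb R^n$ of the numeric variables bound to that action, where $n\ge2$. We treat only the numeric part of the model, since N-SAM\* learns the Boolean part separately.

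A *monomial set* is a finite set $A\subset\mathbb Z_{\ge0}^n$ that contains $0$ and at least one other point. We identify $a\in A$ with the monomial $x^a$, and write
$$V_A=\operatorname{span}\{x^a:a\in A\},\qquad \Phi(x)=(x^a)_{a\in A\setminus\{0\}}.$$
The unknown precondition is a finite conjunction of inequalities $f(x)\ge0$ with $f\in V_A$. Each effect is given by a polynomial in $V_A$.

Logarithms, exponentials and quotients of vectors are taken coordinatewise. The open Euclidean ball is $B(z,r)$, and $B(r)=B(0,r)$. The letter $C$ denotes a positive constant that may change between occurrences.

### 2.1 Safe Learning and N-SAM\*

A learned model is *safe* if, whenever it allows an action, the action is really applicable and has the predicted outcome. A learner is safe if its output is safe for every true model consistent with its input.

Given the finite set $S$ of states in which the action was executed, N-SAM\* allows the action on the *closure*
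$$\operatorname{cl}(S)=\{x:\Phi(x)\in\operatorname{conv}\Phi(S)\}.$$
Its effects are exact there, because a member of $V_A$ that vanishes on $S$ vanishes on $\operatorname{cl}(S)$. By hyperplane separation,
$$x\notin\operatorname{cl}(S)\iff\text{some }f\in V_A\text{ has }f(x)=0\text{ and }f>0\text{ on }S.\tag{1}$$
For such an $f$, the precondition $f\ge\min_S f$ is consistent with the data and excludes $x$. Thus no safe learner allows the action outside $\operatorname{cl}(S)$. This is the optimality theorem of Mordoch et al. (2023b), an instance of an observation of Natarajan (1991). It does not say how large the closure is.

### 2.2 Related Work

**Learning from positive examples.** Under arbitrary distributions, even halfplanes cannot be learned without false positives (Goldberg, 1992). Lee et al. (2026) learn every VC class from positive examples under a smoothness assumption, using samples from a reference distribution. Their hypotheses may have false positives, so they are not safe. Ben-David et al. (2026) study proper positive-only learning, and Hanneke et al. (2026) study learning with additional membership queries.

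**Random convex hulls.** The hull of $m$ uniform points in an $n$-dimensional ball misses an expected fraction $\Theta(m^{-2/(n+1)})$ of it (see Bárány and Larman, 1988). Brunel (2017) proves the corresponding upper bound for all bounded densities on a bounded set, which settles linear preconditions for independent states. These results require a density in the space where the hull is taken. When there are more nonconstant monomials than variables, $\Phi(x)$ lies on a lower-dimensional surface and has no such density.

**Geometry of the lifting.** Memorization by the full quadratic set is the familiar paraboloid lifting (Edelsbrunner and Seidel, 1986). The correspondence between hypersurfaces through $A$ and differential equations satisfied by $\Phi$ is classical (see Perkinson, 2000). Osserman (1971) relates convex hulls of submanifolds to indefiniteness of the second fundamental form. Zero sets and nodal domains of individual harmonic functions are studied by Badger et al. (2017) and Lin and Lin (2022). Our upper bound needs an estimate for arbitrarily many such functions at once.

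## 3 Problem Definition

Let $T$ be the finite set of states in which the action is executed along a random successful trajectory. Let $T_1,T_2,\dots$ be independent copies of $T$, and define
$$\operatorname{err}_m=\Pr\big[T_{m+1}\not\subset\operatorname{cl}(T_1\cup\dots\cup T_m)\big].$$
If this event occurs for no action, the learned model reproduces the new trajectory and hence solves its problem.

Our lower bounds use *one-step* problems, in which $T=\{X\}$ and the only action achieves a Boolean goal. On such problems every safe learner fails with probability at least $\operatorname{err}_m$.

Some assumption on the distribution is needed even in the linear case. We use the bounded-density assumption of smoothed learning (Haghtalab et al., 2024). Fix $\Lambda\ge2$, and call an axis-parallel cube *admissible* if it is contained in $[t,\Lambda t]^n$ for some $t>0$.

**Definition 1 (Smooth Trajectories).** For $M\ge1$, the random set $T$ is *$M$-smooth* if there is an admissible cube $Q$ such that $T\subset Q$ almost surely and
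$$\Pr[T\cap Y\ne\emptyset]\le M\operatorname{vol}(Y)/\operatorname{vol}(Q)\quad\text{for every Borel set }Y\subset Q.$$

For example, $H$ arbitrarily dependent states, each uniform on $Q$, form an $H$-smooth set. The learner is told neither $Q$ nor $M$.

**Definition 2 (Safe Learnability).** $A$ is *safely learnable* if for all $M\ge1$ and $\epsilon>0$ there is an $m$ such that $\operatorname{err}_m\le\epsilon$ for every $M$-smooth $T$.

**Definition 3.** $A$ *lies on a convex quadric* if there are a nonzero positive semidefinite matrix $G$ and a vector $b$ such that
$$a^\top Ga+b\cdot a=0\quad\text{for all }a\in A.$$
It *lies on an ellipsoid* if $G$ can be taken positive definite.

Both conditions are semidefinite feasibility problems with one $n\times n$ matrix variable.

**Theorem 3.1.** *$A$ is safely learnable if and only if it lies on an ellipsoid. More precisely, with constants depending only on $A$ and $\Lambda$:*

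1. *If $A$ lies on an ellipsoid, then $\operatorname{err}_m\le CM^{1-1/n}m^{-1/n}$ for every $M$-smooth $T$ and every $m\ge1$.*
2. *Otherwise, $\operatorname{err}_m\ge1-Cm/\sqrt t$ for one-step problems uniform on $[t,t+1]^n$, for every $t\ge1$.*

**Example 1.** For $\ell\ge2$, let $A_\ell=\{1,x,y,x^\ell y,xy^\ell\}$. The only conic through its five exponent vectors is
$$a_1^2-(\ell-1)a_1a_2+a_2^2=a_1+a_2.$$
This is an ellipse for $\ell=2$, a parabola for $\ell=3$, and a hyperbola for $\ell\ge4$. Hence only $A_2$ is safely learnable.

We prove part 2 next and part 1 in Section 4.

### 3.1 Negative Results

For $f=\sum_a c_ax^a$, let $F(y)=f(e^y)$. Call $f$ *critical* if $F$ and its gradient vanish at $0$, that is, if $\sum c_a=0$ and $\sum c_aa=0$. The Hessian of $F$ at $0$ is $H_f=\sum c_aaa^\top$.

**Lemma 3.2.** *If $A$ lies on no ellipsoid, then some critical $f$ has $H_f$ nonzero and positive semidefinite. If $A$ lies on no convex quadric, then some critical $f$ has $H_f$ positive definite.*

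*Proof.* The matrices $H_f$ of critical polynomials form a linear space $\mathcal N$. We have $\langle G,H_f\rangle=\sum c_a\,a^\top Ga$. Thus a symmetric $G$ lies in $\mathcal N^\perp$ exactly when $a^\top Ga$ agrees on $A$ with an affine function. That function has no constant term, because $0\in A$.

By separation and self-duality of the semidefinite cone, a space of symmetric matrices contains a nonzero positive semidefinite matrix if and only if its orthogonal complement contains no positive definite matrix. Apply this to $\mathcal N$ for the first claim and to $\mathcal N^\perp$ for the second. ∎

For every positive state $x$, the polynomial $x'\mapsto f(x'/x)$ belongs to $V_A$. A single critical polynomial therefore gives a candidate for (1) at every state.

*Proof of Theorem 3.1(2).* Take a critical $f$ with $H_f$ nonzero and positive semidefinite. Let $X$ be the test state, let $X_i$ be a training state, and put $v=X_i-X\in[-1,1]^n$. Then $\log(X_i/X)=v/t+O(t^{-2})$, so
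$$f(X_i/X)=\frac{v^\top H_fv}{2t^2}+O(t^{-3}).$$
This is positive unless $v^\top H_fv\le C/t$. Given $X$, the latter inequality confines $X_i$ to a slab of width $O(t^{-1/2})$, which has probability $O(t^{-1/2})$. A union bound over $i$ and (1) prove the bound. These distributions are $1$-smooth, so $A$ is not safely learnable. ∎

Often the failure is complete even for a fixed distribution.

**Proposition 3.3.**

1. *If $A$ lies on no convex quadric and $t$ is large enough, then $\operatorname{cl}(S)\cap Q=S$ for every finite $S\subset Q=[t,t+1]^n$.*
2. *If some point of $A$ is a convex combination of other points of $A$, then $\operatorname{err}_m=1$ for every $m$ and every one-step distribution with a density on $(0,\infty)^n$.*

*Proof.* For the first claim, Lemma 3.2 gives an $f$ with a strict local minimum of value $0$ at $\mathbf 1=(1,\dots,1)$. For large $t$, we then have $f(x'/x)>0$ for all distinct $x,x'\in Q$. Apply (1).

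For the second claim, write $a_0=\sum_{a\ne a_0}\lambda_aa$ as a convex combination, and let $f=\sum\lambda_ax^a-x^{a_0}$, as in Reznick (1989). This nonzero polynomial vanishes at $\mathbf 1$. It is nonnegative on the positive orthant by the arithmetic-geometric mean inequality. Its zero set has measure zero, so almost surely $f(X_i/X)>0$ for every $i$. ∎

### 3.2 Explicit Cases

**Corollary 3.4.**

1. *Every set of multilinear monomials is safely learnable.*
2. *A set closed under taking divisors is safely learnable if and only if it is multilinear.*
3. *A set of total degree at most two is safely learnable if and only if it contains no triple $\{1,x_i,x_i^2\}$ and no triple $\{x_i^2,x_ix_j,x_j^2\}$ with $i\ne j$.*

*In all the negative cases, the complete failure of Proposition 3.3(2) occurs.*

*Proof.* Multilinear exponents satisfy $\sum_i(a_i^2-a_i)=0$. In each listed triple, the middle exponent is the average of the other two. A divisor-closed set that is not multilinear contains a triple of the first kind.

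It remains to find a triple when $A$ has degree at most two and lies on no ellipsoid. The polynomial of Lemma 3.2 is then $f=\frac12(x-\mathbf 1)^\top H(x-\mathbf 1)$ with $H=H_f$. Choose $i$ with $H_{ii}>0$. If $H_{ij}\ne0$ for some $j\ne i$, then $H_{jj}>0$, and $f$ uses $x_i^2$, $x_ix_j$ and $x_j^2$. Otherwise the coefficient of $x_i$ is $-H_{ii}$, and $f$ uses $x_i$ and $x_i^2$. ∎

## 4 Learning on an Ellipsoid

### 4.1 Overview

Suppose $A$ lies on an ellipsoid given by $G$ and $b$. In the coordinates $z=G^{-1/2}\log x$, the monomial $x^a$ becomes $\exp(G^{1/2}a\cdot z)$. Thus $V_A$ becomes a finite-dimensional, translation-invariant space $W$ of entire functions that are real on $\mathbb R^n$. With $\beta=G^{-1/2}b$, every $f\in W$ satisfies
$$\Delta f+\beta\cdot\nabla f=0.\tag{2}$$
By the maximum principle, a precondition cannot exclude a small island of states. We use this principle, its strong form, and Hopf's boundary lemma as in Gilbarg and Trudinger (2001, Chapter 3).

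Call $x\in S$ *exposed* if some nonconstant $f\in V_A$ attains its minimum over $S$ at $x$. Every vertex of $\operatorname{conv}\Phi(S)$ is the image of an exposed point. We first show that each exposed point is the tip of a widening corridor that avoids $S$ and has boundedly many bends. We then show that the tips of such corridors can be covered as efficiently as a hypersurface. Finally, we show that few trajectories can meet such a set.

**Definition 4 (Approach).** A *$(k,\lambda)$-approach to $x$ inside $\Omega$* is a polygonal path with at most $k$ segments that ends at $x$ and satisfies two conditions.

- **(A1)** $B(z,\lambda|z-x|)\subset\Omega$ for every point $z\ne x$ of the path.
- **(A2)** Each segment either runs straight toward $x$ without passing it, or the distances from $x$ to its points differ by a factor of at most $2$.

Every terminal part of an approach is again an approach.

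### 4.2 Constructing Approaches

**Lemma 4.1.** *There are $k$ and $\lambda\in(0,1]$, depending only on $W$, with the following property. If $f\in W$ is nonzero, $f(x)=0$, and $0<R\le1$, then some $(k,\lambda)$-approach to $x$ inside $\{f<0\}$ starts at distance $R$ from $x$.*

*Proof.* By translation invariance, assume $x=0$. All constants in this proof are independent of $f$ and $R$.

*Step 1: rescaling.* Since $W$ is finite-dimensional and its members are analytic, there is a $D$ such that no nonzero member has all its derivatives of order at most $D$ vanishing at $0$. Expand $f=\sum_{j\ge1}h_j$ into homogeneous polynomials, and put
$$\nu_j=\max_{|u|=1}|h_j(u)|,\qquad \omega(r)=\max_{1\le j\le D}\nu_jr^j.$$
Then $0<\omega(r)\le\omega(2r)\le2^D\omega(r)$.

Partial derivatives act as linear operators on $W$, and $\omega(1)$ is a norm on the members of $W$ that vanish at $0$. Hence $|h_j(y)|\le C\omega(1)(C|y|)^j/j!$ for $y\in\mathbb C^n$. For $0<r\le1$ we have $\omega(r)\ge r^D\omega(1)$, so
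$$\sum_{j>D}|h_j(ry)|\le Cre^{C|y|}\,\omega(r).\tag{3}$$

The functions $y\mapsto f(ry)/\omega(r)$ are therefore locally bounded on $\mathbb C^n$, uniformly in $f$ and $r$. By Montel's theorem they form a relatively compact family. No limit of this family is zero, since each member has a homogeneous part of degree at most $D$ and norm $1$. It follows that for $0<r\le1$,
$$|\nabla f|\le C_1\omega(r)/r\quad\text{on }B(2r),\tag{4}$$
$$\operatorname{vol}\{y\in B(r):|f(y)|\le c\,\omega(r)\}\le\theta(c)r^n,\tag{5}$$
where $\theta(c)\to0$ as $c\to0$. Indeed, if (5) failed, some nonzero analytic limit would vanish on a set of positive measure.

Call $y\ne0$ *$c$-deep* if $f(y)\le-c\,\omega(|y|)$.

*Step 2: crossing one scale.* We claim that the following holds for every sufficiently small $c>0$. If $y$ is $c/2$-deep and $|y|=r\le1/2$, then $y$ is joined to a $c$-deep point of norm $2r$ by boundedly many segments that satisfy (A1) and (A2). The number of segments and $\lambda$ may depend on $c$. The argument is a growth lemma in the style of Landis (1998).

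Let $\tau=c\,\omega(r)/4$, and let $U$ be the component of $\{f<-\tau\}\cap B(2r)$ that contains $y$. Define $v(z)=e^{\beta\cdot z/2}(-f(z)-\tau)$ on $U$, and $v=0$ on the rest of $B(2r)$. By (2), $\Delta v=|\beta|^2v/4\ge0$ on $U$. Since $v$ is continuous and nonnegative, it is subharmonic on $B(2r)$.

Suppose that $-f<c\,\omega(2r)$ throughout $U$. Then $\operatorname{vol}(U)\le\theta(c)(2r)^n$ by (5). The sub-mean-value inequality on $B(y,r)$ gives
$$e^{-|\beta|/2}\tau\le v(y)\le C\theta(c)\,c\,\omega(2r)\le C\theta(c)\,\tau,$$
with $C$ independent of $c$. This is false for small $c$. Hence $\min_{\overline U}f\le-c\,\omega(2r)$.

By the maximum principle, this minimum is attained at some $y'\in\partial U$. Since $f=-\tau$ on $\partial U\cap B(2r)$, we have $|y'|=2r$. Thus $y'$ is $c$-deep.

Put $\kappa=\min\{1,\,c\,2^{-D-2}/C_1\}$. By (4) at radius $2r$, we have $f\le-\tau/2$ within distance $\kappa r$ of $\overline U$. In particular, every point of $\overline U$ has norm at least $\kappa r$.

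The set $\overline U$ is connected, so it contains a chain from $y$ to $y'$ with steps of length at most $\kappa r/4$. In a chain with the fewest points, nonconsecutive points are more than $\kappa r/4$ apart. Such a chain has at most $C\kappa^{-n}$ points. Join them by segments. Each point $z$ of the resulting path has $\kappa r/2\le|z|\le2r$, and $f<0$ on $B(z,\kappa r/2)$. Thus (A1) holds with $\lambda=\kappa/4$, and every segment satisfies the second alternative of (A2). This proves the claim.

We now fix $c$. A homogeneous harmonic polynomial $h$ of degree between $1$ and $D$ has mean zero on the unit sphere. By compactness, $\min h\le-c_0\max|h|$ on that sphere, for some $c_0=c_0(n,D)>0$. Fix $c\le c_0$ small enough for the claim.

*Step 3: ranges with one dominant degree.* For $\eta\in(0,1)$ and $1\le j\le D$, let
$$I_j=\{r\in(0,\eta]:\ \nu_ir^i\le\eta\,\nu_jr^j\text{ for all }i\ne j,\ 1\le i\le D\}.$$
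These are disjoint intervals, possibly empty, that are closed in $(0,1]$. By (3), we can fix $\eta$ so small that
$$\left|\frac{f(ru)}{\omega(r)}-\frac{h_j(u)}{\nu_j}\right|\le\frac c4\quad\text{for all }r\in I_j,\ |u|=1.\tag{6}$$
Consequently, if $ru$ is $c$-deep for one $r\in I_j$, then it is $c/2$-deep for every $r\in I_j$. By (4), every $c/2$-deep point of norm at most $1$ satisfies (A1) with $\lambda=\kappa/4$.

If $r\le\eta$ lies in no $I_j$, then $\eta<\nu_ir^i/(\nu_jr^j)\le1$ for some $i\ne j$. Hence $(0,1]\setminus\bigcup_jI_j$ is covered by $D^2+1$ intervals, each with ratio of endpoints at most $1/\eta$.

*Step 4: assembling the path.* Consider the intervals $[2^{-i-1}R,2^{-i}R]$ for $i\ge0$. Those contained in a given $I_j$ form a consecutive *run*. By Step 3, only boundedly many intervals belong to no run. Any two runs are separated by at least one such interval, because the $I_j$ are disjoint.

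Let $h_j$ be the first nonzero homogeneous part of $f$. Then $I_j$ contains all sufficiently small radii. The lowest-order term of (2) shows that $h_j$ is harmonic. Choose a unit vector $u$ with $h_j(u)\le-c\,\nu_j$.

Starting at $0$, follow the direction $u$ through the first run. By (6), the points visited are $c/2$-deep. Continue outward, crossing each interval outside the runs by Step 2 and each later run radially. Every later run is entered at a $c$-deep point, so its points are $c/2$-deep and the construction can continue. We reach radius $R$ with boundedly many segments. The reversed path is the required approach. ∎

### 4.3 Covering the Exposed Points

The next lemma is purely geometric.

**Lemma 4.2.** *Let $E\subset\mathbb R^n$ be a finite set of diameter at most $R$, and let $0<\lambda\le1$. Suppose every $x\in E$ has a $(k,\lambda)$-approach inside $\mathbb R^n\setminus E$ that starts at distance $R$ from $x$. Then for $0<\xi\le R$, the set $E$ is covered by $C(R/\xi)^{n-1}$ balls of radius $\xi$, where $C=C(n,k,\lambda)$.*

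*Proof.* Let $d(z)=\operatorname{dist}(z,E)$, $\sigma=\lambda/8$ and $L=7/\lambda$. Along an approach to $x$,
$$\lambda|z-x|\le d(z)\le|z-x|.\tag{7}$$
For $w\notin E$, let $E_i(w)$ be the set of points of $E$ that have an $(i,\lambda)$-approach starting in $B(w,\sigma d(w))$. We prove the following claim by induction on $i$.

> If $d(w)\ge\xi$, then $E_i(w)$ is covered by $C_i(d(w)/\xi)^{n-1}$ balls of radius $\xi$, where $C_i$ depends only on $i$, $n$ and $\lambda$.

The set $E_0(w)$ is empty. Let $i\ge1$, $\rho=d(w)$ and $B_0=B(w,\sigma\rho)$. For $q\in\mathbb R^n$, define
$$K_q=\{(1-s)p+sq:\ p\in B_0,\ 0\le s<1\}.$$
This set is open and convex, and it contains $B_0$. Let $U$ be the union of all sets $K_q$ that avoid $E$ and have $|q-w|\le L\rho$. Then $U$ is open, avoids $E$, lies in $B(w,L\rho)$, and is star-shaped about every point of $B_0$.

*The boundary of $U$ lies in a Lipschitz image of a sphere.* Let $g(v)=\inf\{s>0:w+v/s\in U\}$. Star-shapedness about $B_0$ gives
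$$g(v+v')\le g(v)+|v'|/(\sigma\rho).$$
Also $g(v)\ge|v|/(L\rho)$. Hence $u\mapsto w+u/g(u)$ is $C\rho$-Lipschitz on the unit sphere, and its image contains $\partial U$. This has two consequences.

- (a) $\partial U$ is covered by $C(\rho/\xi)^{n-1}$ balls of radius $\xi$.
- (b) Disjoint balls centered on $\partial U$, with radii $r_l\le(L+1)\rho$, satisfy $\sum_lr_l^{n-1}\le C\rho^{n-1}$. Indeed, their preimages contain disjoint spherical caps of radii $r_l/(C\rho)$.

*Leaving $U$ uses up a segment.* Let $x\in E_i(w)$, and let $[p,q]$ be the first segment of its approach, with $p\in B_0$. Since $\rho/2\le d(p)\le2\rho$, (7) gives $\rho/2\le|p-x|\le2\rho/\lambda$. By (A2), $|q-x|\le2|p-x|$. Therefore $|q-w|\le L\rho$.

Write $z_s=(1-s)p+sq$. By (A2) again, $|z_s-x|\ge(1-s)|p-x|/2$. So (7) gives
$$d(z_s)\ge(1-s)\lambda\rho/4=2(1-s)\sigma\rho.$$
For $p'\in B_0$ and $s<1$, the point $(1-s)p'+sq$ is strictly closer than this to $z_s$. Thus $K_q$ avoids $E$, and $[p,q)\subset U$.

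Since $x\notin U$, the approach has a first point $z$ outside $U$. This point lies on $\partial U$, and the rest of the approach has at most $i-1$ segments.

*Counting.* If $d(z)<\xi$, then $x$ is within $\xi/\lambda$ of $\partial U$ by (7). By (a), all such $x$ are covered by $C(\rho/\xi)^{n-1}$ balls of radius $\xi$.

Otherwise $z$ lies in $\Gamma=\{z'\in\partial U:d(z')\ge\xi\}$. Vitali's covering lemma gives points $w_l\in\Gamma$ such that the balls $B(w_l,\sigma d(w_l))$ cover $\Gamma$ and the concentric balls of one fifth the radius are disjoint. Then $x\in E_{i-1}(w_l)$ for some $l$. By induction and (b), the number of balls needed for all these sets is at most
$$\sum_lC_{i-1}\big(d(w_l)/\xi\big)^{n-1}\le C\,C_{i-1}(\rho/\xi)^{n-1}.$$
This proves the claim.

The starting points of the given approaches lie in a ball of radius $3R$ and satisfy $\lambda R\le d\le R$. A maximal $(\sigma\lambda R/2)$-separated subset of them has bounded size, and the sets $E_k(w)$ for $w$ in this subset cover $E$. The claim now proves the lemma for $\xi\le\lambda R$. For larger $\xi$, a bounded number of balls suffices. ∎

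Partition a cube $Q$ into $2^{jn}$ equal subcubes by repeated halving, and call these its *level-$j$ cells*.

**Theorem 4.3.** *Let $A$ lie on an ellipsoid, let $Q$ be admissible, and let $S\subset Q$ be finite. For every $j\ge0$, the exposed points of $S$ meet at most $C2^{j(n-1)}$ level-$j$ cells, where $C=C(A,\Lambda)$.*

*Proof.* Scaling preserves $V_A$, so assume $Q\subset[1,\Lambda]^n$. There the map $x\mapsto z$ is bi-Lipschitz. Let $s$ be the side length of $Q$, and put $R=s/\Lambda\le1$. Split the image of the exposed points into boundedly many sets $E$ of diameter at most $R$.

Each point of $E$ is a zero of a nonzero $f\in W$ that is nonnegative on $E$. Lemma 4.1 therefore supplies the approaches required by Lemma 4.2. Apply the latter with $\xi=2^{-j}R$. The preimage of each covering ball meets boundedly many level-$j$ cells. ∎

### 4.4 Sample Complexity

*Proof of Theorem 3.1(1).* We start with the leave-one-out argument of Efron (1965). Let $S=T_1\cup\dots\cup T_{m+1}$, and let $Z$ count the indices $i$ with $T_i\not\subset\operatorname{cl}(\bigcup_{l\ne i}T_l)$. By symmetry, $\mathbb EZ=(m+1)\operatorname{err}_m$. Removing a counted $T_i$ removes a vertex of $\operatorname{conv}\Phi(S)$. Hence that $T_i$ contains an exposed point of $S$ that occurs in no other trajectory.

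Fix $j\ge0$. To each finite subset of $Q$, associate the union of the level-$j$ cells that contain its exposed points. Let $\mathcal F$ be the family of all these unions. By Theorem 4.3, every $Y\in\mathcal F$ has volume at most $C2^{-j}\operatorname{vol}(Q)$.

A member of $\mathcal F$ is determined by listing, at each level $l<j$, the occupied children of every occupied cell. This takes $2^n$ bits per occupied cell. Theorem 4.3 holds at every level and $n\ge2$, so
$$\log|\mathcal F|\le1+C\sum_{l<j}2^{l(n-1)}\le C2^{j(n-1)}.$$

Let $Z_Y$ count the trajectories that meet $Y$. It is binomial, with mean at most $C(m+1)M2^{-j}$ for $Y\in\mathcal F$, and $\mathbb Ee^{Z_Y}\le\exp((e-1)\mathbb EZ_Y)$. Since $Z\le\max_{Y\in\mathcal F}Z_Y$, Jensen's inequality gives
$$\mathbb EZ\le\log\sum_{Y\in\mathcal F}\mathbb Ee^{Z_Y}\le C2^{j(n-1)}+C(m+1)M2^{-j}.$$
Choose $j$ with $2^j\le(Mm)^{1/n}<2^{j+1}$, and divide by $m+1$. ∎

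**Corollary 4.4.** *Suppose a domain has $N$ actions. Suppose each has $n$ numeric variables, a monomial set on an ellipsoid, and $M$-smooth observations. For $0<\epsilon,\delta\le1/2$, train N-SAM\* on*
$$C\,M^{n-1}(N/\epsilon)^n\log(1/\delta)$$
*trajectories, where $C$ depends only on the monomial sets and $\Lambda$. With probability at least $1-\delta$, the learned numeric model reproduces a new trajectory with probability at least $1-\epsilon$.*

*Proof.* By Theorem 3.1 and a union bound over the actions, a batch of $CM^{n-1}(N/\epsilon)^n$ trajectories gives expected failure probability at most $\epsilon/2$. By Markov's inequality, it gives failure probability at most $\epsilon$ with probability at least $1/2$. Use $\lceil\log_2(1/\delta)\rceil$ independent batches. Closures grow with the data, so one good batch suffices. ∎

Numeric states are often integers or have a fixed number of digits. In that case no smoothness is needed.

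**Corollary 4.5.** *Let $A$ lie on an ellipsoid, and suppose all states lie on a regular grid of $K^n$ points spanning an admissible cube. Then $\operatorname{err}_m\le CK^{n-1}/m$ for every distribution of trajectories.*

*Proof.* Theorem 4.3 with $K\le2^j<2K$ bounds the number of exposed points by $CK^{n-1}$. The count $Z$ is at most this number. ∎

For multilinear monomials, the positivity of the variables can also be dropped. Multilinear polynomials are harmonic, and their space is invariant under translating and rescaling each coordinate. We may therefore take this space as $W$, without logarithms, after mapping $Q$ to the unit cube. The upper bounds then hold on every axis-parallel box in $\mathbb R^n$, with constants depending only on $n$.

### 4.5 Optimality

Pairwise products already force the rate of Theorem 3.1, including its dependence on $M$. In the worst case they are thus harder to learn than linear preconditions.

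**Theorem 4.6.** *Suppose $A$ contains all $x_i$ and all $x_ix_j$ with $i\ne j$. For every $M\ge(8n)^n$ and $m\ge1$, some $M$-smooth one-step distribution has*
$$\operatorname{err}_m\ge c\min\{1,\ M^{1-1/n}m^{-1/n}\},$$
*where $c>0$ depends only on $n$.*

*Proof.* The span of these monomials and $1$ is invariant under translation and scaling, so we may work in $Q=[0,1]^n$. Let
$$q(v)=|v|^2-\Big(\sum_iv_i\Big)^2=-2\sum_{i<j}v_iv_j.$$
For every $x$, the polynomial $y\mapsto q(y-x)$ belongs to $V_A$ and vanishes at $x$.

Put $\gamma=1/(8n)$, and let $Q_i=e_i/2+[0,\gamma]^n$ for $i=1,2$. For $x\in Q_1$ and $y\in Q_2$, the vector $v=y-x$ has $|\sum v_i|\le1/8<|v|$. Hence $q(v)>0$.

Let $0<p\le1$. Let $J$ be the set of points of $Q_1$ whose coordinate sum is within $h/2$ of that of the center of $Q_1$. Choose the least $h$ for which $\operatorname{vol}(J)=p/M$. This is possible since $p/M\le\gamma^n$, and it gives $h\le Cp/M$. Put density $M$ on $J$, and spread the remaining mass uniformly on $Q_2$. This distribution is $M$-smooth.

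For $x\in J$, we have $q(y-x)>0$ for every $y$ in the support with $|y-x|>h$. By (1), $x$ lies in the closure only if some training state is within distance $h$ of it. This has probability at most $CmMh^n$. Therefore
$$\operatorname{err}_m\ge p\big(1-C'mp^n/M^{n-1}\big)$$
for some $C'=C'(n)$. Take $p=\min\{1,(M^{n-1}/(2C'm))^{1/n}\}$. ∎

### 4.6 Well-Behaved Densities

The distributions in Theorem 4.6 concentrate on thinner and thinner slabs. On a fixed region with smooth boundary, N-SAM\* does better.

We use a result of Hayakawa et al. (2023, Theorem 16). For a random vector in $\mathbb R^d$, the *depth* of a point is the infimum of the probabilities of the closed halfspaces whose boundary passes through it. If the depth is $\alpha>0$, then at most $(3d+1)/\alpha$ independent samples suffice for their convex hull to contain the point with probability at least $1/2$. Splitting a one-step sample $S$ of size $m$ into blocks gives
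$$\Pr[x\notin\operatorname{cl}(S)]\le2\cdot2^{-m\alpha(x)/(3|A|)},\tag{8}$$
where $\alpha(x)=\inf\{\Pr[f(X)\le0]:f\in V_A\setminus\{0\},\ f(x)=0\}$.

**Theorem 4.7.** *Let $A$ lie on an ellipsoid. Let $K\subset(0,\infty)^n$ be the closure of a bounded connected open set with $C^2$ boundary. If a one-step distribution is supported on $K$ and its density lies between two positive constants there, then $\operatorname{err}_m=O(m^{-2/(n+1)})$.*

*Proof.* Let $s(x)=\operatorname{dist}(x,\partial K)$. We claim that $\alpha(x)\ge c\,s(x)^{(n+1)/2}$ on $K$, for some $c>0$.

Otherwise there are interior points $x_i$ and polynomials $f_i\in V_A$ of norm $1$ such that $f_i(x_i)=0$ and
$$\operatorname{vol}(K\cap\{f_i\le0\})=o\big(s(x_i)^{(n+1)/2}\big).\tag{9}$$
Pass to a subsequence along which $x_i\to x$ and $f_i\to f\ne0$. Then $f\ge0$ on $K$ and $f(x)=0$. Apply the strong maximum principle and Hopf's lemma to (2). They give $x\in\partial K$ and $\nabla f(x)\ne0$.

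For large $i$, the gradient of $f_i$ at $x_i$ is thus bounded away from zero, while the second derivatives of $f_i$ are bounded near $K$. So $\{f_i\le0\}$ contains a closed ball of a fixed radius $\rho$ with $x_i$ on its boundary. After decreasing $\rho$, the $C^2$ condition gives a ball of radius $\rho$ in $K$ whose center is at distance $\rho-s(x_i)$ from $x_i$.

The centers of these two balls are at most $2\rho-s(x_i)$ apart. Their intersection therefore has volume at least a constant times $s(x_i)^{(n+1)/2}$. This contradicts (9) and proves the claim.

Finally, $\operatorname{vol}\{x\in K:s(x)\le u\}\le Cu$ for all $u>0$. Integrating (8) gives, for some $c'>0$,
$$\operatorname{err}_m\le C\int_0^\infty e^{-c'mu^{(n+1)/2}}\,du=O(m^{-2/(n+1)}).\qquad∎$$

If $A$ contains all the variables, then $\operatorname{cl}(S)\subset\operatorname{conv}(S)$. The classical result for the ball in Section 2.2 then shows that this rate is tight.

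## 5 Discussion: Choosing the Monomials

Mordoch et al. (2023b) reduce the largest monomial list in the Zenotravel domain from 54 entries to 5, because of a dimension limit in their convex hull software. Some reduction is necessary even with unlimited computation. With all 54 monomials, the learned precondition would accept only the observed vectors of values. By Corollary 3.4, deleting the nine squares already gives a safely learnable set. For a domain known to be multilinear, learnability thus requires no knowledge of which products are relevant.

Definition 2 asks for one sample size that works on every admissible cube, as holds for linear preconditions. Convergence on each cube separately is a weaker property, and the parabola in Example 1 separates the two.

**Example 2.** In logarithmic coordinates, every member of $V_{A_3}$ solves the heat equation $(\partial_1-\partial_2)^2F=(\partial_1+\partial_2)F$. Suppose such a function is nonnegative on a cube and vanishes at an interior point. The strong maximum principle for the heat equation makes it vanish on an open set, and hence identically. By compactness, $\alpha(x)>0$ at every interior point under the uniform distribution. So (8) and dominated convergence give $\operatorname{err}_m\to0$.

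The family $A_\ell$ therefore shows three behaviors under the uniform distribution on $[t,t+1]^n$:

| Monomials | Conic | Samples needed for error $1/2$ |
|---|---|---|
| $A_2$ | ellipse | bounded independently of $t$ |
| $A_3$ | parabola | finite for each $t$, but $\Omega(\sqrt t)$ |
| $A_\ell$, $\ell\ge4$ | hyperbola | no finite number suffices for large $t$ |

## 6 Conclusion and Future Work

We showed that polynomial preconditions are safely learnable from smooth trajectories exactly when the exponents of their monomials lie on an ellipsoid. For these sets we bounded the sample complexity of N-SAM\*, showed that the bound is tight once the variables and their pairwise products are present, and recovered the linear rate for well-behaved densities.

Two questions remain open. Our constants come partly from compactness, and we do not bound their dependence on $A$. We also do not determine which of the sets that lie on a convex quadric, but on no ellipsoid, still converge on each fixed cube as $A_3$ does.
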